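# A short proof of the convergence rates of multiobjective proximal gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measured by merit functions, multiobjective proximal gradient methods have rate $O(1/k)$ on non-convex and convex problems, with or without line searches. With unit steps, they converge linearly on strongly convex problems. We give a short, self-contained proof of these results of Tanabe. One inequality for the direction subproblem is evaluated at three points, and all step size rules are treated together. The proof uses no subgradients, multipliers, Pareto stationarity or prior convergence theorem. We also show by examples that some of the original statements need correction.

## 1 Introduction

In multiobjective optimization, one looks for points at which no objective can be improved without worsening another. We study the problem

$$\min_{x\in\mathbf R^n}\ F(x):=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i, \tag{1}$$

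where each $f_i\colon\mathbf R^n\to\mathbf R$ has an $L$-Lipschitz gradient, with $L>0$, and each $g_i\colon\mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed, proper and convex.

Proximal gradient methods for (1) were introduced in [11]. Their convergence rates are the main result of Tanabe's thesis [10, Theorems 5.1–5.5], and the part on unit steps was published in [12]. In the convex cases, both works form weighted sums of the objectives with the multipliers of the subproblem. The majorization-minimization analysis in [5] also uses dual variables, and other line searches are studied in [3, 6].

The closest work, and the simplest argument we know of, is that of Miyazaki, Ito and Yagishita [8, Lemma 3.2]. For convex problems and unit steps, they avoid multipliers by using the strong convexity of the subproblem, as in the scalar theory [2, 4]. We use this idea too. Their paper does not treat line searches along the direction or strongly convex problems. Our proof is simpler than the earlier ones in three places.

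1. **Line searches.** One identity for the squared norm replaces the long multiplier computation of [10, Lemma 5.4]. The rate for unit steps is then a special case and needs no separate proof.
2. **Linear convergence.** The proofs in [5, 10, 12] rely on two further results: accumulation points are stationary, and stationary points are optimal. We need neither, since any Pareto optimal point that dominates all iterates will do.
3. **Passage to the merit function.** We fix a point that dominates the last iterate before making any estimate. This removes the averaging of weights in [5, 10, 12] and the chain of identities between suprema in [8, 12].

For the convex case with unit steps alone, only the third point is a gain over [8]. The non-convex argument is a condensed form of the one in [10].

Section 2 fixes the notation and recalls the merit functions. Section 3 proves the rates. In Section 4, on which the proof does not depend, we justify the corrections to the statements of [10]. Section 5 closes the paper.

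## 2 Preliminaries

Inequalities between vectors are componentwise, the index $i$ ranges over $\{1,\dots,m\}$, and $\operatorname{dom}F$ is the set where every $F_i$ is finite. A point $x^*\in\operatorname{dom}F$ is *Pareto optimal* if $F(z)\le F(x^*)$ implies $F(z)=F(x^*)$. The Euclidean norm satisfies

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2, \tag{2}$$

and integrating $\nabla f_i$ along a segment gives

$$|f_i(x+d)-f_i(x)-\nabla f_i(x)^\top d|\le\frac L2\|d\|^2. \tag{3}$$

A function $h$ has *convexity parameter* $\sigma\in\mathbf R$ if $h-\frac\sigma2\|\cdot\|^2$ is convex, and it is *strongly convex* if this holds for some $\sigma>0$. As is well known, a closed, proper, strongly convex function has bounded level sets and a unique minimizer. The next lemma is also standard.

**Lemma 2.1.** *Let $h$ have convexity parameter $\sigma$, and let $h(x)$ be finite. If $x$ minimizes $h$, set $v:=0$. If $h$ is differentiable at $x$, set $v:=\nabla h(x)$. In either case,*

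$$h(y)\ge h(x)+v^\top(y-x)+\frac\sigma2\|y-x\|^2\quad\text{for all }y.$$

*Proof.* By (2), for $t\in(0,1)$ we have

$$h(y)\ge h(x)+\frac{h(x+t(y-x))-h(x)}{t}+\frac\sigma2(1-t)\|y-x\|^2 .$$

Let $t\searrow0$. The quotient is nonnegative in the first case, and it tends to $\nabla h(x)^\top(y-x)$ in the second. □

For $x\in\operatorname{dom}F$, put

$$\psi_x(d):=\max_i\{\nabla f_i(x)^\top d+g_i(x+d)-g_i(x)\}.$$

This function is closed and convex, and $\psi_x(0)=0$. The two merit functions of [10] are

$$w(x):=\sup_{z}\min_i\{F_i(x)-F_i(z)\},\qquad u_\ell(x):=-\min_d\Big\{\psi_x(d)+\frac\ell2\|d\|^2\Big\}\quad(\ell>0).$$

## 3 Convergence rates of the proximal gradient methods

We state the three methods together. Rules (A), (B) and (C) correspond to Algorithms 5.1, 5.2 and 5.3 of [10]. We write $\psi_k:=\psi_{x^k}$ and $\delta_k:=u_\ell(x^k)$.

**Algorithm 3.1.**

*Step 1:* Fix $x^0\in\operatorname{dom}F$, $\ell>0$, $\rho,\gamma,\xi\in(0,1)$ and one of the rules below. Put $k:=0$.

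*Step 2:* Let $d^k$ be the minimizer of $\psi_k(d)+\frac\ell2\|d\|^2$.

*Step 3:* Determine $t_k$ by the chosen rule.

- (A) Take the largest $t\in\{1,\xi,\xi^2,\dots\}$ with $F_i(x^k+td^k)\le F_i(x^k)+\rho t\psi_k(d^k)$ for all $i$.
- (B) Take the largest $t\in\{1,\xi,\xi^2,\dots\}$ with $F_i(x^k+td^k)\le F_i(x^k)+t\psi_k(d^k)+\frac{\gamma t\ell}2\|d^k\|^2$ for all $i$.
- (C) Take $t_k=1$. This rule requires $\ell>L/2$.

*Step 4:* Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to Step 2.

If $d^k=0$, the sequence is constant from then on, so we omit the stopping test.

Let $\nu$ be a common convexity parameter of the $g_i$; the value $\nu=0$ is always admissible. Since a maximum of convex functions is convex, the objective in Step 2 has convexity parameter $\ell+\nu$. Its minimum is $-\delta_k$, so Lemma 2.1 gives

$$\frac{\ell+\nu}2\|d-d^k\|^2\le\delta_k+\psi_k(d)+\frac\ell2\|d\|^2\quad\text{for all }d. \tag{4}$$

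Each subsection below uses (4) with one choice of $d$.

### 3.1 Step sizes with and without line searches

Define $\Delta:=\min_i\{F_i(x^0)-\inf F_i\}$, which is finite if some $F_i$ is bounded below. The rules enter the analysis only through the constants

$$(\tau,c):=\begin{cases}\big(\min\{1,\,2\xi(1-\rho)\ell/L\},\ \rho\big)&\text{for (A)},\\ \big(\min\{1,\,\xi\gamma\ell/L\},\ 1\big)&\text{for (B)},\\ \big(1,\ \min\{1,\,2-L/\ell\}\big)&\text{for (C)}.\end{cases}$$

**Lemma 3.1.** *For all $k$ and $i$, we have $\delta_k\ge\frac\ell2\|d^k\|^2$, $t_k\ge\tau$ and*

$$F_i(x^{k+1})\le F_i(x^k)-c\,t_k\delta_k. \tag{5}$$

*In particular, $\{F(x^k)\}$ is non-increasing and $\sum_k t_k\delta_k\le\Delta/c$.*

*Proof.* The first claim is (4) with $d=0$ and $\nu=0$. It gives $\psi_k(d^k)=-\delta_k-\frac\ell2\|d^k\|^2\le-\ell\|d^k\|^2$. By (3) and the convexity of $g_i$,

$$F_i(x^k+td^k)-F_i(x^k)\le t\psi_k(d^k)+\frac{Lt^2}2\|d^k\|^2\quad\text{for }t\in(0,1]. \tag{6}$$

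Hence (A) accepts every trial value $t\le2(1-\rho)\ell/L$, and (B) accepts every trial value $t\le\gamma\ell/L$. Either $t_k=1$ or $t_k/\xi$ was rejected, so $t_k\ge\tau$.

For (A) and (B), inequality (5) follows from the acceptance test. For (C), the right-hand side of (6) at $t=1$ equals $-\delta_k+\frac{L-\ell}2\|d^k\|^2$, which is at most $-c\delta_k$ by the first claim. Summing (5) proves the last assertion. □

### 3.2 The non-convex case

The first rate holds for all three rules.

**Theorem 3.1.** *If some $F_i$ is bounded below, then for all $k\ge1$,*

$$\min_{0\le j<k}u_1(x^j)\le\frac{\max\{1,\ell\}\,\Delta}{c\tau k}.$$

*Proof.* Let $\theta:=\min\{1,1/\ell\}$. For every $v\in\mathbf R^n$,

$$-\delta_j\le\psi_j(\theta v)+\frac{\ell\theta^2}2\|v\|^2\le\theta\Big(\psi_j(v)+\frac12\|v\|^2\Big),$$

where we used (4) with $d=\theta v$ and $\nu=0$, and then the convexity of $\psi_j$ with $\psi_j(0)=0$. Minimizing over $v$ gives $\theta u_1(x^j)\le\delta_j$. By Lemma 3.1, $\sum_{j<k}\delta_j\le\Delta/(c\tau)$, and the result follows. □

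### 3.3 The convex and strongly convex cases

In this subsection $c=1$, that is, we use rule (B), or rule (C) with $\ell\ge L$. The level sets

$$\Omega_k:=\{z\mid F(z)\le F(x^k)\}$$

are nonempty and closed, and they are nested by Lemma 3.1. Measuring distances to points of these sets is a familiar device in vector optimization [7]. Both remaining rates come from the next estimate, which for $t_k=1$ and $\mu=\nu=0$ is a form of [8, Lemma 3.2].

**Lemma 3.2.** *Let all $f_i$ have convexity parameter $\mu$, and all $g_i$ have convexity parameter $\nu$. If $F_i(z)+\varepsilon\le F_i(x^{k+1})$ for all $i$, then*

$$\frac{\ell+\nu}2\|z-x^k-d^k\|^2\le\frac{\ell-\mu}2\|z-x^k\|^2-\varepsilon+(1-t_k)\delta_k .$$

*Proof.* Lemma 2.1 applied to each $f_i$, followed by (5), gives

$$\psi_k(z-x^k)+\frac\mu2\|z-x^k\|^2\le\max_i\{F_i(z)-F_i(x^k)\}\le-\varepsilon-t_k\delta_k .$$

Insert this into (4) with $d=z-x^k$. □

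We now obtain the convex rate, with and without line searches.

**Theorem 3.2.** *Let every $f_i$ be convex, and let $R:=\sup_{z\in\Omega_0}\|z-x^0\|$ be finite. Then for all $k\ge1$,*

$$w(x^k)\le\frac1{2\tau k}\Big[\ell R^2+(1-\tau)\Big(2\Delta-\ell\tau\sum_{j=0}^{k-1}\|d^j\|^2\Big)\Big],$$

*where the second term in the brackets is absent if $\tau=1$. In particular, rule (C) with $\ell\ge L$ gives $w(x^k)\le\ell R^2/(2k)$.*

*Proof.* We must bound $\varepsilon:=\min_i\{F_i(x^k)-F_i(z)\}$ for every $z$. Since $z=x^k$ gives the value zero, we may assume $\varepsilon\ge0$. Then $z\in\Omega_0$, and $F_i(z)+\varepsilon\le F_i(x^{j+1})$ for all $i$ and all $j<k$. With $r_j:=\frac\ell2\|z-x^j\|^2$, we get

$$\begin{aligned}
r_{j+1}&=(1-t_j)r_j+t_j\frac\ell2\|z-x^j-d^j\|^2-t_j(1-t_j)\frac\ell2\|d^j\|^2\\
&\le r_j-t_j\varepsilon+t_j(1-t_j)\Big(\delta_j-\frac\ell2\|d^j\|^2\Big)\\
&\le r_j-\tau\varepsilon+(1-\tau)\Big(t_j\delta_j-\frac{\ell\tau}2\|d^j\|^2\Big),
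\end{aligned}$$

where the equality is (2), the first inequality is Lemma 3.2 with $\mu=\nu=0$, and the second uses $\delta_j\ge\frac\ell2\|d^j\|^2$ and $\tau\le t_j\le1$. Sum over $j<k$, and use $r_k\ge0$, $r_0\le\ell R^2/2$ and $\sum_jt_j\delta_j\le\Delta$. □

**Remark 3.1.** Once $\varepsilon$ is fixed, the point $z$ in this proof can be replaced by any $z'$ with $F(z')\le F(z)$. So the theorem also holds with

$$R:=\sup_{z\in\Omega_0}\inf\{\|z'-x^0\|\mid F(z')\le F(z)\},$$

which can be finite for unbounded $\Omega_0$. This covers the weaker boundedness condition of [12, Assumption 5.1].

The linear rate is the case $\varepsilon=0$ of the same lemma.

**Theorem 3.3.** *Use rule (C) with $\ell\ge L$. Let all $f_i$ have convexity parameter $\mu$, let all $g_i$ have convexity parameter $\nu>-\ell$, and let some $F_i$ be strongly convex. Then there is a Pareto optimal point $x^*$ such that for all $k$,*

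$$\|x^{k+1}-x^*\|\le q\|x^k-x^*\|,\qquad q:=\sqrt{\frac{\ell-\mu}{\ell+\nu}}.$$

*Hence $\|x^k-x^*\|\le q^k\|x^0-x^*\|$, where $q<1$ whenever $\mu+\nu>0$.*

*Proof.* By (3) and Lemma 2.1 we have $\mu\le L\le\ell$, so $q$ is well defined. Strong convexity makes the nested sets $\Omega_k$ compact, so $\Omega:=\bigcap_k\Omega_k$ is nonempty and compact. Let $x^*$ minimize the lower semicontinuous function $\sum_iF_i$ over $\Omega$.

If $F(z)\le F(x^*)$, then $z\in\Omega$, and minimality forces $F(z)=F(x^*)$. Thus $x^*$ is Pareto optimal. Now apply Lemma 3.2 with $z=x^*$, $\varepsilon=0$ and $t_k=1$. □

## 4 Hypotheses and constants of the original statements

In the notation of [10], we have $L=L_{\max}$, $\tau=t_{\min}$ and $\Delta\le F_0^{\max}-F^{\min}$. Theorem 3.1 gives Theorems 5.1 and 5.3 there, and Theorem 3.2 gives Theorems 5.2 and 5.4. Theorem 3.3 gives Theorem 5.5, whose strong convexity assumption appears in the sentence before it and in its proof. We have departed from the printed statements in three places, and in each of them the printed version is false.

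**(a) The square of the radius**

Theorems 5.2 and 5.4 of [10] have $R$ in place of $R^2$, although their proofs produce the square, as does [12]. Replace $f_i$, $g_i$ and $x^0$ by $s^2f_i(\cdot/s)$, $s^2g_i(\cdot/s)$ and $sx^0$. This preserves $L$, and it multiplies $w(x^k)$ by $s^2$ but $R$ only by $s$. So the square is necessary.

**(b) The dependence on $\ell$**

Theorem 5.3 of [10] has $\max\{1,L\}$ in place of $\max\{1,\ell\}/c$. The two agree for $\ell=L$, and for $\ell>L$ our factor is the one in [12, Theorem 5.1]. The printed factor can fail on either side of $L$. Take $m=n=1$, $f_1(x)=x^2/2$, $g_1=0$, $x^0=1$ and $\ell\in\{4/7,4\}$. Then $\min_{j<2}u_1(x^j)=9/32$, whereas the printed bound is $1/4$.

**(c) Convexity of $f_i$ or of $F_i$**

Theorems 5.2 and 5.4 of [10], and Theorem 5.2 of [12], are worded for convex $F_i$, but their proofs use convex $f_i$. The following example shows that the bound can fail when only the $F_i$ are convex.

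**Example 4.1.** Let $m=n=2$ and $B:=[0,10]\times[0,4]$. Let $F_1(a,b)=F_2(a,b):=0.41a+6b$ on $B$, and $\infty$ elsewhere. Put

$$f_1(a,b):=-\frac{(a+b)^2}4,\qquad f_2(a,b):=-\frac{a^2}2,\qquad g_i:=F_i-f_i .$$

Then $F_i$ and $g_i$ are convex and $L=1$. Take $\ell=1.05$ and $x^0=(9,4)$, so that $R^2=97$. Use rule (C), or rule (B) with $\xi\gamma\ell\ge1$; in both cases $\tau=1$. Step 2 minimizes the convex function

$$0.41\alpha+6\beta+\max\Big\{\frac{(\alpha+\beta)^2}4,\frac{\alpha^2}2\Big\}+\frac{1.05}2(\alpha^2+\beta^2)$$

over all $d=(\alpha,\beta)$ with $x^k+d\in B$. Its gradient at $(1,-4)$ is $(-0.04,0.3)$, so $x^1$ is the corner $(10,0)$. Its gradient at $(-0.2,0)$ is $(0,6)$, so $d^k=(-0.2,0)$ for $1\le k\le25$. Therefore $x^{26}=(5,0)$, and

$$w(x^{26})=2.05>1.96>\frac{\ell R^2}{2\cdot26}.$$

The order $1/k$ does survive under the weaker hypothesis, with a larger constant. The proof adapts a scalar argument of Nesterov [9].

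**Proposition 4.1.** *Let every $F_i$ be convex, and let $\Omega_0$ have finite diameter $D$. Then $K:=\max\{w(x^0),(\ell+L)D^2\}$ is finite, and all three rules give $w(x^k)\le2K/(c\tau k)$ for $k\ge1$.*

*Proof.* Write $w_j:=w(x^j)$. Since $\Omega_0$ is compact, $w_0\le F_1(x^0)-\min_{\Omega_0}F_1<\infty$. By (5), $w_{j+1}\le w_j-c\tau\delta_j$. We may therefore assume $0<w_k\le\dots\le w_0\le K$.

Let $j<k$, and take any $z$ with $\varepsilon:=\min_i\{F_i(x^j)-F_i(z)\}\ge0$. Then $\|z-x^j\|\le D$. For $\theta:=w_j/K$ and $d:=\theta(z-x^j)$, inequality (3) and the convexity of $F_i$ give

$$-\delta_j\le\psi_j(d)+\frac\ell2\|d\|^2\le\max_i\{F_i(x^j+d)-F_i(x^j)\}+\frac{\ell+L}2\|d\|^2\le-\theta\varepsilon+\frac{K\theta^2}2 .$$

Taking the supremum of $\varepsilon$ over $z$ yields $\delta_j\ge w_j^2/(2K)$. Hence

$$\frac1{w_{j+1}}-\frac1{w_j}\ge\frac{w_j-w_{j+1}}{w_j^2}\ge\frac{c\tau}{2K},$$

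and it remains to sum over $j<k$. □

## 5 Conclusion

The five rate theorems of [10], corrected as in Section 4, follow from inequality (4). Evaluated at zero, it controls the step sizes. At a rescaled direction, it gives the non-convex rate. At a point that dominates the iterates, it gives the convex and strongly convex rates. We have not determined the best constant when the $F_i$ are convex but the $f_i$ are not.
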